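# Root-n Estimation of Spatial Autocorrelation from a Simple Random Sample of a Random Network with Given Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ nodes are drawn at random from a sparse network of $N$ nodes, and that only their responses, degrees and links to one another are recorded. The paired maximum likelihood estimator of the spatial autocorrelation $\rho$ then has a nominal standard error of order $\sqrt N/n$, and it can be inconsistent. We show that the rate $n^{-1/2}$ is attainable, because the distribution of a response given its node's degree carries information about $\rho^2$. We assume Gaussian errors of unknown variance and a network that is uniformly distributed given its one-way and mutual degrees. The degrees must have bounded third moments and satisfy an explicit variation condition; for undirected networks, it says that the limiting degree is not constant. We estimate $\rho^2$ at rate $n^{-1/2}$ however large $N$ is, even if no link is sampled. For $\rho\ne0$ and $\sqrt N\ll n\ll N$, our estimator of $\rho$ is $\sqrt n$-consistent and asymptotically normal. The rate and the threshold $\sqrt N$ cannot be improved, even if the whole network is revealed.

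**KEY WORDS:** Configuration Model; Minimax Rate; Network Sampling; Paired Maximum Likelihood Estimator; Spatial Autocorrelation.

## 1. INTRODUCTION

The spatial autoregression model (Ord, 1975) describes the dependence among responses on a network by one parameter $\rho$. On a large network, $\rho$ must usually be estimated from a sample, and fitting the model to the sampled subnetwork gives a biased answer (Chen et al., 2013). Zhou et al. (2017) proposed the paired maximum likelihood estimator (PMLE), which uses the linked pairs in the sample and their degrees. Their Theorem 1 states that it is $\sqrt n$-consistent and asymptotically normal under a density condition (A1) and a sparsity condition (A2).

That theorem does not cover its motivating case, a small random sample from a huge sparse network. Such a sample has on the order of $n^2/N$ links, whereas (A1) requires order $n$. We also show in Section 2.1 that (A1) and (A2), as stated, cannot hold together.

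Later work obtains the rate $n^{-1/2}$ by changing the sample. Huang et al. (2019) and Hu et al. (2021) collect data on the network neighborhoods of the selected nodes. Li et al. (2023) require the squared weights of the links entering or leaving the sample to sum to $o(\sqrt n)$, and they advise against simple random sampling. Chandrasekhar and Lewis (2016) and Boucher and Houndetoungan (2025) use a model of the network to correct for missing links in regressions with covariates. To our knowledge, no earlier result gives the rate $n^{-1/2}$ for the model without covariates when the data are limited to a simple random sample with $n/N\to0$.

We obtain that rate from a different source of information. A node that averages over few followees has a more variable response than a node that averages over many, and the size of this effect depends on $\rho^2$. All $n$ sampled nodes contribute to measuring it. The sampled links are needed mainly for the sign of $\rho$.

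Our contribution has two parts. First, we construct an estimator that is $\sqrt n$-consistent and asymptotically normal when $\rho\neq0$ and $\sqrt N\ll n\ll N$, without (A1), (A2) or a small $\rho$. Its error is of smaller order than the nominal standard error of PMLE, by the factor $\sqrt{n/N}$. Second, we determine the optimal local rate for every $\rho$ in a compact subset of $(-1,1)$ and every $n\to\infty$. Both parts assume Gaussian errors and a network that is uniform given its degrees, with bounded third moments and some variation in the degrees. They therefore concern almost all networks with a given degree sequence, and not every network.

Several ingredients come from earlier work. Identifying social interactions from variances is due to Glaeser et al. (1996) and Graham (2008), and Rose (2017) extends it to observed networks. Lee (2007) exploits variation in group size. Li and Lunde (2026) show, for graphons with growing degrees, that a vanishing sampling fraction permits network-free inference on the mean response; they do not estimate the autoregressive coefficient. We use the partially directed configuration model of Spricer and Britton (2015), a tree approximation of the kind used for PageRank by Chen et al. (2017), and characteristic function estimation as in Feuerverger and McDunnough (1981).

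Section 2 gives the model, the estimator and the theorems. Section 3 contains examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model Setup

Let $A=(a_{ij})$ be the adjacency matrix of $N$ nodes, with $a_{ij}=1$ if $i$ follows $j$ and $a_{ii}=0$. Put $d_i=\sum_ja_{ij}$ and $W=(w_{ij})=(a_{ij}/d_i)$, with a zero row when $d_i=0$. The responses satisfy
$$\mathbb Y=\rho W\mathbb Y+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{2.1}$$
where $\varepsilon$ is independent of $A$. Write $\theta=\rho^2$. The unknown $\beta=(\theta,\sigma^2)$ lies in $\mathcal B=[0,\bar\rho^2]\times[\underline\sigma^2,\bar\sigma^2]$, where $0<\bar\rho<1$ and $0<\underline\sigma<\bar\sigma<\infty$ are arbitrary constants. Given $A$, the covariance matrix $\Sigma$ of $\mathbb Y$ has entries
$$\Sigma_{ij}=\sigma^2\sum_{k,l\ge0}\rho^{k+l}\gamma^{ij}_{kl},\qquad \gamma_{kl}^{ij}=\{W^k(W^l)^\top\}_{ij}.\tag{2.2}$$
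Here $\gamma^{ij}_{kl}$ is the probability that independent walks of $k$ and $l$ steps from $i$ and $j$ end at the same node. A walk moves to a uniformly chosen followee, and is killed if there is none.

Let $m_i$ be the number of mutual links of node $i$, and $f_i$ the number of its followers whom it does not follow. Call $t_i=(d_i,m_i)$ its *type* and $z_i=(d_i,m_i,f_i)$ its *profile*. An independent simple random sample $\mathcal S$ of size $n$ is drawn without replacement. We observe $(Y_i,z_i)$ for $i\in\mathcal S$ and the links within $\mathcal S$. For an undirected network $z_i=(d_i,d_i,0)$, so these are exactly the data of Zhou et al. (2017). For a directed network we also use the follower and mutual counts.

With $d_{ij}=w_{ij}+w_{ji}$, the PMLE is
$$\hat\rho_p=Q/M,\qquad Q=\sum_{i,j\in\mathcal S}d_{ij}Y_iY_j,\qquad M=\sum_{i,j\in\mathcal S}d_{ij}^2 .$$
Its nominal standard error is $(2/M)^{1/2}$. Condition (A1) of Zhou et al. (2017) says that $M/n$ has a positive limit. Their (A2) implies $\sum_{i,j\in\mathcal S}(WW^\top)_{ij}=o(\sqrt n)$. But this sum is at least $\sum_{i,j\in\mathcal S}w_{ij}^2\ge M/4$. The two conditions are thus incompatible, and a limit theorem needs different ones.

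### 2.2. Estimation from Degrees

Let $\pi$ be a distribution of profiles. With the weights $c_0(z)=1$, $c_1(z)=f$ and $c_2(z)=m$, define three distributions of types by
$$\nu_e(t)=\frac{E_\pi\{c_e(Z)1(Z\text{ has type }t)\}}{E_\pi c_e(Z)},\qquad e=0,1,2 .$$
They describe a random node, a node reached by a one-way link, and a node reached by a mutual link. If one kind of link is absent from the network, its index $e$ is omitted throughout. Write $\nu=(\nu_e)$. Let $\nu_N$ and $\hat\nu$ be the versions computed from the population and from the sample. If a sample denominator is zero, let $\hat\nu_e$ be the point mass at $(1,1)$.

Define a random tree $\mathcal T$ as follows. A root of type $(d,m)$ follows $d-m$ one-way children with types drawn from $\nu_1$, and has $m$ mutual children with types drawn from $\nu_2$. All draws are independent. Each child reproduces by the same rule, except that a mutual child uses one of its mutual links for its parent. Write $E_{t,\nu}$ for expectation when the root has type $t$.

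Let $\gamma_{kl}$ be the quantity in (2.2) for two walks from the root. On a tree it vanishes when $k+l$ is odd. Put
$$v(\theta)=\sum_{k+l\text{ even}}\theta^{(k+l)/2}\gamma_{kl},\qquad u(\theta)=\sum_{k+l\text{ odd}}\theta^{(k+l-1)/2}\gamma_{k+1,l}.$$
Given the tree, the root response has variance $\sigma^2v(\theta)$, and its covariance with the average of its followees is $\sigma^2\rho u(\theta)$.

For example, if the root has $d\ge1$ followees and no mutual link, then
$$E_{(d,0),\nu}v(\theta)=1+\frac{\theta}{d}\sum_t\nu_1(t)E_{t,\nu}v(\theta).\tag{2.3}$$
Comparing two values of $d$ separates $\theta$ from $\sigma^2$. For undirected networks we use the whole distribution of the response, through its characteristic function.

Let $H$ be the Hilbert space of functions $g(t,s)$ with $\|g\|^2=\sum_t\int_0^1g(t,s)^2ds<\infty$. Define
$$\chi(z,y)(t,s)=1(z\text{ has type }t)\cos(sy),\qquad \Phi(\beta,\nu)(t,s)=\nu_0(t)E_{t,\nu}\exp\{-s^2\sigma^2v(\theta)/2\},$$
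and let
$$\hat\beta=(\hat\theta,\hat\sigma^2)\in\arg\min_{\beta'\in\mathcal B}\Big\|n^{-1}\sum_{i\in\mathcal S}\chi(z_i,Y_i)-\Phi(\beta',\hat\nu)\Big\|.\tag{2.4}$$
This estimator uses neither $N$ nor any link. The function $\Phi$ can be evaluated to any accuracy by simulating truncated trees.

### 2.3. Adding the Linked Pairs

Let $\bar u(\theta,\nu)=\sum_t\nu_0(t)E_{t,\nu}u(\theta)$. A corrected PMLE is
$$\tilde\rho=\hat\rho_p\,\frac{\bar u(0,\hat\nu)}{\hat\sigma^2\,\bar u(\hat\theta,\hat\nu)},$$
with $\tilde\rho=0$ if $M=0$. The final estimator weights the two sources of information by their sizes:
$$\hat\rho\in\arg\min_{r\in\mathbb R}\big\{n(r^2-\hat\theta)^2+M(r-\tilde\rho)^2\big\}.\tag{2.5}$$

### 2.4. The Asymptotic Properties

Put $q_i=1+d_i+f_i$. We use the following conditions as $N\to\infty$.

**(C1) Random Network.** The profiles are nonrandom, and $A$ is uniform over all networks with these profiles. Their empirical distribution $\pi_N$ converges to a distribution $\pi$, and $N^{-1}\sum_iq_i^3$ is bounded. Each of $m$ and $f$ either vanishes at all nodes or has a positive mean under $\pi$, and they do not both vanish.

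**(C2) Degree Variation.** At least one of the following holds: (a) $\pi$ gives positive mass to $d=0$; (b) $\pi$ gives positive mass to two types $(d,0)$ and $(d',0)$ with $0<d<d'$; (c) all links are mutual, and $\pi$ gives positive mass to two different degrees.

Condition (C1) allows unbounded degrees, any level of reciprocity, and dependence among the three degrees of a node. It excludes clustering and assortative mixing. The distribution $\pi$ is unknown.

Condition (C2) concerns the degree distribution only. If all links are one-way, or all are mutual, it says exactly that $d$ is not constant under $\pi$. Neither condition requires the sample to contain a link.

To describe the limit, let $J=\partial\Phi(\beta,\nu)/\partial\beta$, a linear map from $\mathbb R^2$ to $H$, and put $h=J(J^*J)^{-1}(1,0)^\top$. Let $\partial_e\Phi$ be the derivative in $\nu_e$, and $1_z$ the point mass at the type of $z$. Define
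$$\xi(z,y)=\chi(z,y)-\Phi(\beta,\nu)-\sum_e\frac{c_e(z)}{E_\pi c_e}\,\partial_e\Phi(\beta,\nu)[1_z-\nu_e],\qquad \psi=\langle h,\xi\rangle .$$
Put $\tau^2=E\psi(Z,Y)^2$, where $Z\sim\pi$ is the root profile and $Y\sim N(0,\sigma^2v(\theta))$ given $Z$ and $\mathcal T$. Let $\hat\tau^2=n^{-1}\sum_{i\in\mathcal S}\hat\psi(z_i,Y_i)^2$, where $\hat\psi$ uses $\hat\beta$ and the sample distribution of profiles. Finally, define a distance by
$$\Delta_n(r,\rho)^2=n(r^2-\rho^2)^2+\frac{n^2}{N}(r-\rho)^2 .$$

**Theorem 1.** *Assume (C1) and (C2), and let $n\to\infty$ with $n\le N$.*

*(i) Uniformly over $(\rho^2,\sigma^2)\in\mathcal B$, we have $\hat\theta-\rho^2=O_p(n^{-1/2})$ and $\Delta_n(\hat\rho,\rho)=O_p(1)$.*

*(ii) Fix $(\rho,\sigma^2)$ with $(\rho^2,\sigma^2)$ in the interior of $\mathcal B$, and let $n/N\to0$. Then $0<\tau<\infty$, $\hat\tau\to_p\tau$, and $\sqrt n(\hat\theta-\rho^2)\to_dN(0,\tau^2)$. If also $n^2/N\to\infty$, then*
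$$\sqrt n(\hat\rho-\rho)\to_dN\{0,\tau^2/(4\rho^2)\}.$$
*Both limits also hold conditionally on $A$, in probability.*

The last sentence says that the normal approximation is valid for all but a vanishing fraction of the networks with the given degrees. If $\rho$ is known to be positive, $\hat\theta^{1/2}$ has the displayed limit with no lower bound on $n^2/N$. Part (i) also covers $\rho=0$, where the error is $O_p\{\min(n^{-1/4},\sqrt N/n)\}$. The next result shows that $\Delta_n$ is the correct scale.

**Theorem 2.** *Assume (C1). There is a constant $C$ such that the following holds for all large $N$, all $2\le n\le N$, all $r,\rho\in[-\bar\rho,\bar\rho]$ and all $\sigma^2\in[\underline\sigma^2,\bar\sigma^2]$. Consider tests based on $\mathcal S$, the sampled responses and the entire matrix $A$.*

*(i) The two error probabilities of any test of $(\rho,\sigma^2)$ against $(r,\sigma^2)$ sum to at least $\frac12\exp\{-C\Delta_n(r,\rho)^2\}$.*

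*(ii) Suppose that all nodes have the same type. There is $\sigma_r^2>0$ with $|\sigma_r^2-\sigma^2|\le C|r-\rho|$ such that the error probabilities of any test of $(\rho,\sigma^2)$ against $(r,\sigma_r^2)$ sum to at least $\frac12\exp\{-Cn^2(r-\rho)^2/N\}$.*

By part (i), no estimator has $\Delta_n$-error $o_p(1)$ uniformly near any value of $\rho$. Hence $\hat\rho$ attains the optimal local rate, and knowing $A$ and $\sigma^2$ would not improve it. Taking $r=-\rho$ shows that no estimator is consistent at both $\rho$ and $-\rho\neq\rho$ when $n^2/N$ is bounded. Part (ii) shows that some degree variation is needed: with a single type and unknown $\sigma^2$, the rate $\sqrt N/n$ cannot be beaten.

## 3. EXAMPLES

The examples are analytical; we report no simulations.

### 3.1. Poisson Degrees

Consider an undirected network satisfying (C1) with a Poisson degree distribution, as arises from a sparse Erdős–Rényi graph after conditioning on its degrees. Condition (C2) holds. Fix an interior parameter. If $n\asymp N^{0.6}$, the nominal standard error of PMLE has order $N^{-0.1}$, while the error of $\hat\rho$ has order $N^{-0.3}$. If $n\asymp N^{0.4}$, the sample contains no link with probability tending to one, and PMLE is undefined. Yet $\hat\theta^{1/2}$ estimates $|\rho|$ with error of order $N^{-0.2}$.

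### 3.2. Disjoint Pairs

Suppose that every node has one link, which is mutual. Linked responses have correlation $2\rho/(1+\rho^2)$, and $d_{ij}=2$. When $n^2/N\to\infty$, the PMLE computed from standardized responses converges to $\rho/(1+\rho^2)$. It is therefore inconsistent for $\rho\ne0$, even on this very sparse network. All nodes have the same type here, so Theorem 2(ii) applies.

## 4. CONCLUSION

Under (C1) and (C2), a simple random sample estimates a nonzero spatial autocorrelation at rate $n^{-1/2}$ as soon as $n\gg\sqrt N$. The degrees supply its magnitude, and the few sampled links supply its sign.

Several questions remain. The main restriction is (C1): with assortative mixing or clustering, the relation between degree and variance changes, and (2.4) need not be consistent. We have proved optimality of the rate, but not of the constant $\tau^2$. When $n/N$ has a positive limit, Theorem 1 gives the rate but no limiting distribution. Non-Gaussian errors are also not covered.

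## APPENDIX

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, $N$ or the parameters. By (C1), $\nu_N\to\nu$ in $\ell^1$, and $\max_iq_i=O(N^{1/3})$.

### Appendix A. Four Useful Lemmas

Treat the $\gamma_{kl}$ as commuting symbols. A monomial $G=\prod_a\gamma_{k_al_a}$ has length $L(G)=\sum_a(k_a+l_a)$. Let $\mathcal A$ be the set of series $F=\sum_Gb_GG$ with
$$\|F\|_{\mathcal A}=\sum_G|b_G|\{1+L(G)\}^2<\infty .$$
This norm is submultiplicative, so $\mathcal A$ is a Banach algebra. A series can be evaluated at a node $i$, giving $F(i)$, or at the root of a tree. Its value is at most $\|F\|_{\mathcal A}$ in absolute value.

The series $v(\theta)$, $u(\theta)$, $V(\rho)=\sum\rho^{k+l}\gamma_{kl}$ and $U(\rho)=\sum\rho^{k+l}\gamma_{k+1,l}$ are analytic $\mathcal A$-valued functions on $(-1,1)$. So are exponentials of their multiples. On trees, $V(\rho)=v(\rho^2)$ and $U(\rho)=\rho u(\rho^2)$.

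**Lemma 1.** *The maps $\Phi(\beta,\nu)$ and $\bar u(\theta,\nu)$ have uniformly bounded first and second derivatives, where $\beta\in\mathcal B$ and the probability vectors $\nu_e$ carry the $\ell^1$ norm.*

*Proof.* A monomial $G$ of length $L$ is the probability of an event involving walks with $L$ steps in total. Generate a node's type only when a walk first visits it. Then $L$ draws from each of $\nu_1$ and $\nu_2$ suffice, so
$$E_{t,\nu}G=\int g_t\,d\nu_1^{\otimes L}d\nu_2^{\otimes L}$$
for some $g_t\in[0,1]$ not depending on $\nu$. Thus $\{\nu_0(t)E_{t,\nu}G\}_t\in\ell^1$ is a multilinear expression of norm at most one in $2L+1$ probability vectors. Its first two derivatives have norms at most $2L+1$ and $(2L+1)^2$. Summing over monomials gives the bound $4\|F\|_{\mathcal A}$ for a series $F$. Apply this to $u(\theta)$, to $\exp\{-s^2\sigma^2v(\theta)/2\}$, and to their derivatives in $\beta$. ∎

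Give node $i$ a set of $d_i-m_i$ out-stubs, $f_i$ in-stubs and $m_i$ mutual stubs. Match out-stubs to in-stubs, and mutual stubs among themselves, uniformly at random. Write $P^*$ and $E^*$ for this model. On the resulting multigraph, a walk chooses one of the $d_i$ out-stubs or mutual stubs uniformly and moves to the owner of its partner. This defines $W$ and the responses.

A matched pair is *bad* if it is a loop or if another pair joins the same two nodes. Every network with the given profiles arises from the same number of matchings without bad pairs. So (C1) is $P^*$ conditioned on having no bad pair. The next proof uses the switching method (McKay, 1985).

**Lemma 2.** *Under (C1), $P^*(\text{no bad pair})\ge c$ for large $N$. Hence $EX\le CE^*X$ for every $X\ge0$.*

*Proof.* The expected number of bad pairs is at most $C\sum q_i^2/N+C(\sum q_i^2/N)^2$, which is bounded. So for some fixed $K$, at least half of the matchings have at most $K$ bad pairs. Let $n_b$ count the matchings with exactly $b$.

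Take a matching with $1\le b\le K$ bad pairs, and fix a bad pair $(\alpha,\alpha')$. Choose a pair $(\eta,\eta')$ of the same kind that is not bad, and whose owners are neither equal nor adjacent to those of $\alpha,\alpha'$. For one-way pairs, list the out-stub first. There are at least $cN-K-O(N^{2/3})$ choices. Replace the two pairs by $(\alpha,\eta')$ and $(\eta,\alpha')$. The number of bad pairs falls.

The old matching is determined by the new one and $(\alpha,\alpha')$. In the new matching, the owners of these two stubs are equal or adjacent. The number of such ordered pairs of stubs is at most
$$\sum_i q_i^2+\sum_{i\sim j}q_iq_j\le\sum_i q_i^2+\sum_i q_i^3\le CN.$$
Hence $n_b\le C\sum_{b'<b}n_{b'}$, and $\sum_{b\le K}n_b\le(1+C)^Kn_0$. ∎

Put $\Gamma_{ij}=\sum_{k,l}\{(1+\bar\rho)/2\}^{k+l}\gamma^{ij}_{kl}$. This is bounded and symmetric in $i,j$. Each of $|\Sigma_{ij}|$, $|\partial\Sigma_{ij}/\partial\rho|$ and $|(W\Sigma)_{ij}|$ is at most $C\Gamma_{ij}$.

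**Lemma 3.** *Assume (C1). For $F\in\mathcal A$ put $\mu_i=E_{t_i,\nu_N}F$. Then, for $i\ne j$,*
$$|E^*F(i)-\mu_i|\le C\|F\|_{\mathcal A}\frac{q_i}N,\qquad |E^*F(i)F(j)-\mu_i\mu_j|\le C\|F\|_{\mathcal A}^2\frac{q_i+q_j}N,\qquad E^*\Gamma_{ij}\le C\frac{q_i+q_j}N.$$

*Proof.* Run walks from $i$ and $j$ with $L$ steps in total, and reveal the partner of a stub when a walk first needs it. To do so, propose a uniform stub of the required kind, repeating the proposal if it is unavailable. Declare a failure if a proposal belongs to a node already seen.

Until a failure, the proposals are independent and their owners have types with distribution $\nu_{N,1}$ or $\nu_{N,2}$. The walks then coincide with walks on two disjoint independent trees. Two proposals have the same owner with probability at most $C\sum_a q_a^2/N^2\le C/N$. A proposal belongs to $i$ or $j$ with probability at most $C(q_i+q_j)/N$. So a failure has probability at most $CL^2(q_i+q_j)/N$.

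This proves the second bound for products of two monomials, and summation proves it in general. The first bound is the same argument with one root. For the third, walks from $i$ and $j$ cannot meet without a failure. ∎

**Lemma 4.** *Under (C1) and (C2), $J$ is injective at every $\beta\in\mathcal B$, and $\|\Phi(\beta,\nu)-\Phi(\beta',\nu)\|\ge c|\beta-\beta'|$ on $\mathcal B$.*

*Proof.* By compactness and Lemma 1, it suffices to show that $\Phi(\cdot,\nu)$ and $J$ are injective. Fix a type $t$ with $\nu_0(t)>0$. Since $v$ is bounded, uniqueness of Laplace transforms gives two facts. First, $\Phi(\beta,\nu)(t,\cdot)$ determines the distribution of $\sigma^2v(\theta)$ under $E_{t,\nu}$. Second, $Jx=0$ implies
$$E_{t,\nu}\{x_1\sigma^2v'(\theta)+x_2v(\theta)\mid v(\theta)\}=0.\tag{A.1}$$

*Cases (a) and (b).* Put $g_t(\theta)=E_{t,\nu}v(\theta)$. In case (a), $g_{(0,0)}=1$, while $g_t'\ge1/d$ for any type with $d>0$. In case (b), the subtrees of the root's children are disjoint and do not lead back to the root, which gives (2.3). Thus $g_{(d,0)}=1+b(\theta)/d$, where $b'\ge1$ and $b$ does not depend on $d$.

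In both cases, two types of positive mass have a ratio $g_t/g_{t'}$ with nonvanishing derivative. This ratio determines $\theta$, and then $\sigma^2$ is determined. Taking expectations in (A.1) for the two types gives $x=0$.

*Case (c).* We may assume that degree zero has no mass. Let $D\in[2,\infty]$ be the supremum of the possible degrees. We claim that, for root degree $d$ and every $\theta\in[0,1)$,
$$v(\theta)\ge\underline v_d(\theta)=\kappa(\theta)\{1+b(\theta)/d\},\quad\text{and }\underline v_d(\theta)\text{ is the essential infimum of }v(\theta).\tag{A.2}$$
Here $\kappa>0$ and $b\geq0$ are smooth, do not depend on $d$, and $b'\ge1$.

If $D=\infty$, take $\kappa=1$ and $b=\theta$. The inequality follows from $\gamma_{00}=1$ and $\gamma_{11}=1/d$. For any $L$ and $K$, with positive probability all nonroot nodes up to depth $L$ have degree at least $K$. Then $\gamma_{kl}\le2/K$ whenever $2\le\max(k,l)\le L$. Letting $K$ and then $L$ grow shows that the bound is approached.

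If $D<\infty$, put $r=\sqrt\theta$. For the walk $X_k$ from the root, let $B(x)=\sum_kr^kP(X_k=x)$, so that $v(\theta)=\sum_xB(x)^2$. Let $\mathcal T^*$ be the tree whose root has degree $d$ and whose other nodes have degree $D$. Let $\lambda$ be the generating function, evaluated at $r$, of the time needed to reach the parent from a nonroot node of $\mathcal T^*$. It is the smaller solution of $D\lambda=r+r(D-1)\lambda^2$, and $\lambda<1/(D-1)$.

Write $|x|$ for depth. Reversibility gives $B^*(x)=p(|x|)$ on $\mathcal T^*$, where
$$p(0)=(1-r\lambda)^{-1},\qquad p(l)=p(0)(D/d)\lambda^l\quad(l\ge1).$$
There are $d(D-1)^{l-1}$ nodes at depth $l$. Hence $\sum_x B^*(x)^2$ has the form in (A.2), with
$$\kappa=(1-r\lambda)^{-2},\qquad b=\frac{D^2\lambda^2}{1-(D-1)\lambda^2}.$$
Both are power series in $\theta$ with nonnegative coefficients, and $b=\theta+O(\theta^2)$. So $b'\ge1$.

Embed $\mathcal T$ in $\mathcal T^*$. The depths of the two walks have the same parity. At equal positive depths, the walk on $\mathcal T$ is at least as likely to step toward the root. We can therefore couple them so that $|X_k|\le|X_k^*|$ for all $k$. If $D\ge3$ or $d=D=2$, then $D\lambda^2\le d$, so $p(l+2)\le p(l)$ for all $l\ge0$. Consequently
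$$\sum_xB(x)B^*(x)=\sum_kr^kEp(|X_k|)\ge\sum_kr^kEp(|X_k^*|)=\sum_xB^*(x)^2 .$$
The Cauchy–Schwarz inequality gives $v\ge\underline v_d$.

If $D=2$ and $d=1$, then $\mathcal T$ is a path rooted at an end. Its walk is the image of the walk on the half-line $\mathcal T^*$ under folding. Folding adds nonnegative values of $B^*$ together, and so cannot decrease their sum of squares. Finally, $\mathcal T$ agrees with $\mathcal T^*$ to any given depth with positive probability. This proves (A.2).

For two degrees $d<d'$ of positive mass, $\underline v_d/\underline v_{d'}$ has a positive derivative. The essential infima of $\sigma^2v(\theta)$ therefore determine $\beta$.

Now suppose $Jx=0$ and $\theta>0$. The function $g=v-\underline v_d$ is nonnegative near $\theta$, and its second derivative is bounded there uniformly over trees. Thus $|g'(\theta)|\le g(\theta)/\epsilon+C'\epsilon$ for all small $\epsilon>0$, where $C'$ does not depend on the tree. So $g'(\theta)\to0$ uniformly as $g(\theta)\to0$. Average (A.1) over the event $\{g(\theta)\le\epsilon\}$ and let $\epsilon\to0$. We get $x_1\sigma^2\underline v_d'+x_2\underline v_d=0$, and the same equation for $d'$. Hence $x=0$.

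If $\theta=0$, then $v=1$ and
$$E_{t,\nu}v'(0)=E_{t,\nu}(\gamma_{11}+2\gamma_{20})=\frac1d+2\sum_{j\geq1}\frac{\nu_2(j,j)}{j}.$$
This differs between $d$ and $d'$, so (A.1) again gives $x=0$. ∎

### Appendix B. Proof of Theorem 1

The proof has six steps. All bounds hold along arbitrary parameter sequences, which gives the uniformity in (i). We repeatedly use the following fact. For fixed vectors $x_i$ in a Hilbert space, the sample mean has mean squared error at most $(nN)^{-1}\sum_i\|x_i\|^2$ about the population mean.

**Step 1 (Population Averages).** For $s\in[0,2]$, let $\eta_i$ be any one of
$$\cos(sY_i)-E_{t_i,\nu_N}e^{-s^2\sigma^2v(\theta)/2},\qquad Y_i(W\mathbb Y)_i-\sigma^2\rho E_{t_i,\nu_N}u(\theta),\qquad \gamma^{ii}_{11}+\gamma^{ii}_{20}-E_{t_i,\nu_N}u(0).$$
We claim that, for every fixed set $\mathcal I$ of nodes,
$$E\Big(\sum_{i\in\mathcal I}\eta_i\Big)^2\le C\sum_{i\in\mathcal I}q_i.\tag{B.1}$$

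Condition on the matching. In the first case, put $F=\exp\{-s^2\sigma^2V(\rho)/2\}$. Then $\cos(sY_i)$ has mean $F(i)$, and $\cos(sY_i)\cos(sY_j)$ has mean $F(i)F(j)\cosh(s^2\Sigma_{ij})$. In the second case, put $F=\sigma^2U(\rho)$. The variables $Y_i(W\mathbb Y)_i$ have means $F(i)$ and covariances $\Sigma_{ij}(W\Sigma W^\top)_{ij}+(W\Sigma)_{ij}(W\Sigma)_{ji}$. In the third case, put $F=u(0)$; no randomness remains.

In each case the conditional covariance is at most $C\Gamma_{ij}$ in absolute value. Lemma 3 gives $|E^*\eta_i\eta_j|\le C(q_i+q_j)/N$ for $i\ne j$. Also $E^*\eta_i^2\le C$. Summing and applying Lemma 2 proves (B.1).

Taking $\mathcal I$ to be the nodes of each type in turn, we obtain
$$R_N=N^{-1}\sum_{i=1}^N\chi(z_i,Y_i)-\Phi(\beta,\nu_N),\qquad E\|R_N\|^2\le C/N.\tag{B.2}$$

**Step 2 (Degree Distributions).** Let $\delta_e=\hat\nu_e-\nu_{N,e}$. With probability tending to one,
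$$\delta_e=\Big\{n^{-1}\sum_{i\in\mathcal S}c_e(z_i)\Big\}^{-1}n^{-1}\sum_{i\in\mathcal S}c_e(z_i)(1_{z_i}-\nu_{N,e}).\tag{B.3}$$
The expression in braces is $E_{\pi_N}c_e+O_p(n^{-1/2})$. The remaining summands have population mean zero. Hence $\|\delta_e\|_2=O_p(n^{-1/2})$. Likewise, $\Lambda\delta_e=O_p(n^{-1/2})$ for any nonrandom, uniformly bounded linear maps $\Lambda$ from $\ell^1$ to a Hilbert space.

There are at most $(K+1)^2$ types with $d\le K$. By the third moment condition, the other types have mass $O_p(K^{-2})$ under both $\hat\nu_e$ and $\nu_{N,e}$. Thus $\|\delta_e\|_1=O_p(Kn^{-1/2}+K^{-2})$. Taking $K=n^{1/6}$ gives
$$\|\delta_e\|_1^2=O_p(n^{-2/3})=o_p(n^{-1/2}).\tag{B.4}$$

**Step 3 (Rate of $\hat\beta$).** Let $G_n(\beta')$ be the element of $H$ inside the norm in (2.4). Let $\xi_N$ be $\xi$ with $\pi_N$ in place of $\pi$. Lemma 1, (B.3) and (B.4) give
$$G_n(\beta)=n^{-1}\sum_{i\in\mathcal S}\xi_N(z_i,Y_i)+o_p(n^{-1/2}).\tag{B.5}$$
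The summands have norms at most $Cq_i$, and their population mean is exactly $R_N$. By (B.2), $\|G_n(\beta)\|=O_p(n^{-1/2})$.

By Lemma 1, $\partial\Phi(\cdot,\hat\nu)/\partial\beta$ converges in probability to $\partial\Phi(\cdot,\nu)/\partial\beta$, uniformly on $\mathcal B$. With probability tending to one, Lemma 4 therefore gives
$$(c/2)|\hat\beta-\beta|\le\|G_n(\hat\beta)-G_n(\beta)\|\le2\|G_n(\beta)\|.$$
So $\hat\beta-\beta=O_p(n^{-1/2})$.

**Step 4 (Normality of $\hat\theta$).** Assume the conditions of (ii). The first-order condition for (2.4) gives $\hat\beta-\beta=(J^*J)^{-1}J^*G_n(\beta)+o_p(n^{-1/2})$. With $\psi_N=\langle h,\xi_N\rangle$, (B.5) yields
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i\in\mathcal S}\psi_N(z_i,Y_i)+o_p(1).\tag{B.6}$$
The population mean of the summands is $\langle h,R_N\rangle=O_p(N^{-1/2})=o_p(n^{-1/2})$. By Lemma 1, at profile $z_i$ and uniformly in $i$ and $y$,
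$$|\psi|\le Cq_i,\qquad|\psi_N-\psi|\le o(1)q_i,\qquad|\hat\psi-\psi|\le o_p(1)q_i.\tag{B.7}$$

For a profile $z$ of type $t$, $\psi(z,y)$ is a constant plus $\int_0^1h(t,s)\cos(sy)ds$. Thus $\psi(z,y)^2$ is an integral of $\cos(sy)$ against a finite signed measure on $[0,2]$. Apply (B.1) to the nodes of profile $z$, and use the third moment condition to discard large profiles. This gives $N^{-1}\sum_i\psi(z_i,Y_i)^2\to_p\tau^2<\infty$. By (B.7) and truncation of $q_i$, the same limit holds for $\psi_N$, and $\hat\tau^2\to_p\tau^2$.

To see that $\tau>0$, note that $h(t,\cdot)\ne0$ for some $t$ with $\nu_0(t)>0$. Its cosine transform is continuous, is not identically zero, and vanishes at infinity. Since $Y$ has a positive density given $Z$, the variable $\psi(Z,Y)$ is not constant.

We now use the central limit theorem of Hájek (1960). It implies that the standardized mean of a simple random sample is asymptotically normal if $n\to\infty$, $n/N\to0$, the population variances have a positive limit, and the population third absolute moments are bounded. Apply it to (B.6) conditionally on $(A,\mathbb Y)$, along subsequences on which the preceding limits hold almost surely. The conditional distribution converges to $N(0,\tau^2)$ in probability. Averaging over $\mathbb Y$, and then over $A$, gives the conditional and unconditional statements for $\hat\theta$.

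**Step 5 (Linked Pairs).** Put $n_*=n(n-1)/(N-1)$, which has order $n^2/N$ and is at most $n$. For a fixed symmetric array $g_{ij}$ with zero diagonal, the sum $\sum_{i,j\in\mathcal S}g_{ij}$ has mean $(n_*/N)\sum_{i,j}g_{ij}$. Its variance is at most $C(n/N)^2\sum_i(\sum_j|g_{ij}|)^2$. Indeed, inclusion indicators of overlapping pairs have covariance $O(n^2/N^2)$, and those of disjoint pairs have covariance $O(n^3/N^4)$.

For $g_{ij}=d_{ij}Y_iY_j$ or $g_{ij}=d_{ij}^2$, row $i$ has at most $q_i$ nonzero entries. So the variance bound has expectation $O(n_*)$. The population totals are $2\sum_iY_i(W\mathbb Y)_i$ and $2\sum_i(\gamma_{11}^{ii}+\gamma^{ii}_{20})$. By (B.1),
$$Q=2n_*\sigma^2\rho\,\bar u(\theta,\nu_N)+O_p(n_*^{1/2}),\qquad M=2n_*\bar u(0,\nu_N)+O_p(n_*^{1/2}).\tag{B.8}$$
Moreover, $\bar u(\theta,\nu_N)\ge\bar u(0,\nu_N)\ge N^{-1}\sum_{d_i>0}1/d_i\ge c$. Lemma 1 and Steps 2 and 3 give
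$$\bar u(\hat\theta,\hat\nu)-\bar u(\theta,\nu_N)=O_p(n^{-1/2}),\qquad \bar u(0,\hat\nu)-\bar u(0,\nu_N)=O_p(n^{-1/2}).$$

If $n_*\to\infty$, it follows that $\tilde\rho-\rho=O_p(n_*^{-1/2})$, and that $c\le M/n_*\le C$ with probability tending to one. If $n_*$ is bounded, then $M=O_p(1)$. Since $|\tilde\rho|\le C|Q|/M$ when $M>0$, the Cauchy–Schwarz inequality gives
$$M\tilde\rho^2\le C\sum_{i,j\in\mathcal S:\,d_{ij}>0}Y_i^2Y_j^2=O_p(1).$$
Every subsequence has a further subsequence of one of these two kinds. Hence $M(\tilde\rho-\rho)^2=O_p(1)$ in all cases.

**Step 6 (The Combined Estimator).** The criterion in (2.5) is $O_p(1)$ at $\rho$, and therefore also at $\hat\rho$. Consequently
$$n(\hat\rho^2-\rho^2)^2+M(\hat\rho-\rho)^2=O_p(1).$$
If $n_*\to\infty$, then $M$ has order $n^2/N$, so $\Delta_n(\hat\rho,\rho)=O_p(1)$. If $n_*$ is bounded, the same conclusion follows from the first term, since it implies $\hat\rho=O_p(1)$. This completes (i).

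Finally, assume the conditions of (ii) and $n^2/N\to\infty$. Then $\hat\rho\to_p\rho\neq0$. The first-order condition for (2.5) gives
$$2n\hat\rho(\hat\rho^2-\hat\theta)=-M(\hat\rho-\tilde\rho)=O_p(M^{1/2})=o_p(n^{1/2}),$$
because $n_*/n\to0$. Thus
$$\sqrt n(\hat\rho-\rho)=\frac{\sqrt n(\hat\theta-\theta)}{2\rho}+o_p(1),$$
and Step 4 finishes the proof. ∎

### Appendix C. Proof of Theorem 2

The error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence between the two hypotheses (Tsybakov, 2009, Theorem 2.2). The distribution of $(A,\mathcal S)$ is the same under both. It therefore suffices to bound the expected conditional divergence of the sampled responses.

Let $\Sigma^{(0)}$ and $\Sigma^{(1)}$ be the two covariance matrices, and put $K=\Sigma^{(1)}-\Sigma^{(0)}$. For $|\rho|\le1$,
$$\|(I-\rho W)x\|^2\le2\sum_j\Big(1+\sum_iw_{ij}\Big)x_j^2\le2\sum_jq_jx_j^2 .$$
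For either covariance matrix, the Schur complement formula then gives $(\Sigma_{\mathcal{SS}})^{-1}\preceq(\Sigma^{-1})_{\mathcal{SS}}\preceq C\,\mathrm{diag}(q_i)_{i\in\mathcal S}$. The sum of the two directed Gaussian divergences is thus
$$\tfrac12\mathrm{tr}\big\{(\Sigma^{(0)}_{\mathcal{SS}})^{-1}K_{\mathcal{SS}}(\Sigma^{(1)}_{\mathcal{SS}})^{-1}K_{\mathcal{SS}}\big\}\le C\sum_{i,j\in\mathcal S}q_iq_jK_{ij}^2.\tag{C.1}$$

For (i) and $i\ne j$, we have $|K_{ij}|\le C|r-\rho|\Gamma_{ij}$. Lemmas 2 and 3 give $EK_{ij}^2\le C(r-\rho)^2(q_i+q_j)/N$. The off-diagonal terms of (C.1) therefore have total expectation at most $C(n^2/N)(r-\rho)^2$.

For the diagonal terms, put $F=V(r)-V(\rho)-v(r^2)+v(\rho^2)$. This series vanishes on trees, and $\|F\|_{\mathcal A}\le C|r-\rho|$. Lemmas 2 and 3, applied to $F^2$, give $EF(i)^2\le C(r-\rho)^2q_i/N$. Since $|K_{ii}|\le C|r^2-\rho^2|+C|F(i)|$, these terms have total expectation at most
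$$Cn(r^2-\rho^2)^2+C(n/N)(r-\rho)^2.$$
Hence $\mathrm{KL}\le C\Delta_n(r,\rho)^2$.

For (ii), the tree is nonrandom. Using its value of $v$, choose $\sigma_r^2=\sigma^2v(\rho^2)/v(r^2)$. This is bounded away from zero and infinity, and $|\sigma_r^2-\sigma^2|\le C|r-\rho|$. The off-diagonal bound is unchanged. Now $K_{ii}=F(i)$ for $F=\sigma_r^2V(r)-\sigma^2V(\rho)$, which vanishes on this tree and has norm at most $C|r-\rho|$. The diagonal terms contribute at most $C(n/N)(r-\rho)^2$. Hence $\mathrm{KL}\le C(n^2/N)(r-\rho)^2$. ∎
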